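\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\numberwithin{cor}{section}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}

\title{Catalan Functions, Long Horizons and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the paths on $[0,T]$ of $K<N$ consecutive players, started at the origin, in the open-loop equilibria of the linear-quadratic games on a directed ring of $N$ players and on the infinite directed chain. As $N,T\to\infty$, the total variation distance vanishes if and only if $T^2=o(N\log(N/K))$. For $K=o(N)$ we compute the limiting distance and relative entropy at this threshold. We also show, for $K=o(N)$, that no $N$-player system using only relative information improves the order of the threshold, and we find the sharp constant for such systems.
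\end{abstract}

\bigskip
{\bf Keywords:} Catalan functions, directed chain games, total variation, relative feedback

\section{Introduction}

Up to signs and powers of two, the Catalan numbers are the Taylor coefficients of
\[
\sqrt{1-z}=1-\sum_{k\ge1}\frac{2}{4^k}\cdot\frac1k\binom{2k-2}{k-1}z^k .
\]
Feng, Fouque and Ichiba \cite{FFI21} showed that these coefficients are the long-horizon feedback gains of a game in which each player of an infinite chain tries to stay close to the next one. They decay only like $k^{-3/2}$, so over a long horizon a player is affected by very distant players. In this paper we determine for how long a finite population can imitate the infinite one.

Let us describe the games. Player $j$ controls $\mathrm dX^j_t=\alpha^j_t\dd t+\mathrm dW^j_t$, where the $W^j$ are independent standard Brownian motions, and minimizes
\[
\frac12\,\mathbb E\Big[\int_0^T\big(|\alpha^j_t|^2+\varepsilon|X^{j+1}_t-X^j_t|^2\big)\dd t+c\,|X^{j+1}_T-X^j_T|^2\Big].
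\]
The constants $\varepsilon>0$ and $c\ge0$ are fixed, and \emph{all players start at the origin}. The \emph{Catalan functions} solve the infinite Riccati system
\begin{equation}\label{eq:ricinf}
\dot\varphi^k_t=\sum_{j=0}^k\varphi^j_t\varphi^{k-j}_t-\varepsilon(\delta_{k0}-\delta_{k1}),\qquad \varphi^k_T=c(\delta_{k0}-\delta_{k1});\qquad k\ge0 .
\end{equation}
Their periodic counterparts $\phi^k_t$, $k\in\mathbb Z/N\mathbb Z$, solve the same equations with the sum taken over $j\in\mathbb Z/N\mathbb Z$. In the open-loop Nash equilibria of \cite{FFI21}, the states $X$ on the infinite chain and $Y$ on the ring satisfy
\begin{equation}\label{eq:dyn}
\mathrm dX^j_t=-\sum_{k\ge0}\varphi^k_tX^{j+k}_t\dd t+\mathrm dW^j_t,\qquad
\mathrm dY^j_t=-\sum_{k=0}^{N-1}\phi^k_tY^{j+k}_t\dd t+\mathrm dW^j_t,
\end{equation}
where the indices of $Y$ are read modulo $N$.

In \cite{FFI24} the same authors prove that, for fixed $K$ and $T$, the first $K$ functions $\phi^k$ converge uniformly to the Catalan functions, and they conclude that the equilibria converge. We ask how far this conclusion extends when $K$ and $T$ grow with $N$ and whole paths are compared.

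Let $Q$ and $P_N$ be the laws of $(X^j)_{0\le j<K}$ and $(Y^j)_{0\le j<K}$ on $C([0,T];\mathbb R^K)$. Limits are taken along an arbitrary sequence of triples $(N,K,T)$ with $1\le K<N$, $N\to\infty$ and $T\to\infty$. Put
\[
\Lambda:=\log\frac NK,\qquad \kappa_N:=\Big(\frac{\pi\varepsilon T^2}{N\Lambda}\Big)^{1/2},\qquad\text{and}\qquad
\lambda_n:=\frac{\kappa^2}{\pi^2(n-\frac12)^2}\quad(n\ge1)\quad\text{when }\kappa_N\to\kappa .
\]
We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $H(P|Q)$ for the relative entropy. For $\mu\in\ell^2$ with all $\mu_n>-1$, let
\[
\mathsf d(\mu):=\TV\Big(\bigotimes_n\mathcal N(0,1+\mu_n),\bigotimes_n\mathcal N(0,1)\Big),\qquad
\mathsf h(\mu):=\frac12\sum_n\big(\mu_n-\log(1+\mu_n)\big).
\]
Our first two results concern the ring.

\begin{prop}\label{prop:profile}
If $K/N\to0$ and $\kappa_N\to\kappa\in[0,\infty)$, then
\[
H(P_N|Q)\to\frac{\kappa^2}4-\frac12\log\cosh\kappa\qquad\text{and}\qquad \TV(P_N,Q)\to\mathsf d(\lambda).
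\]
\end{prop}

\begin{prop}\label{prop:threshold}
For arbitrary $1\le K<N$,
\[
\TV(P_N,Q)\to0\qquad\text{if and only if}\qquad T^2=o\big(N\log(N/K)\big).
\]
If $T^2/(N\log(N/K))\to\infty$, then $\TV(P_N,Q)\to1$.
\end{prop}

Thus the critical horizon has order $\sqrt{N\log N}$ for one player, and order $\sqrt{N-K}$ when a positive fraction of the ring is observed. This scale does not appear at a single time: the one-time covariances of fixed players agree asymptotically as long as $T=o(N)$ (Remark \ref{rem:onetime}).

One may hope to go further with another network or another kind of control. Let $\cR_N$ be the set of laws of all processes
\begin{equation}\label{eq:Z}
Z^j_t=\int_0^t\alpha^j_s\dd s+W^j_t;\qquad 0\le j<K,\quad 0\le t\le T,
\end{equation}
where $\alpha$ is square integrable and progressively measurable for the completed filtration of the differences $(W^j-W^0)_{0\le j<N}$. This is what we mean by an $N$-player system using \emph{relative information}. The class contains every system of $N$ players with a Lipschitz feedback, linear or not, that is unchanged when one constant is added to all states. Indeed, the differences of the states then solve a closed equation driven by the differences of the noises. In particular $P_N\in\cR_N$, because $\sum_k\phi^k_t=0$.

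\begin{prop}\label{prop:all}
Let $K/N\to0$ and $\kappa_N\to\kappa\in[0,\infty]$. If $\kappa<\pi/2$, then $Q\in\cR_N$ eventually. For every finite $\kappa$,
\[
\inf_{P\in\cR_N}H(P|Q)\to\frac12\sum_{n:\,\lambda_n>1}(\lambda_n-1-\log\lambda_n),\qquad
\inf_{P\in\cR_N}\TV(P,Q)\to\mathsf d\big((\lambda-1)_+\big),
\]
and both limits are positive when $\kappa>\pi/2$. If $\kappa=\infty$, then $\inf_{P\in\cR_N}\TV(P,Q)\to1$.
\end{prop}

So for $K=o(N)$ there is a transition at $\varepsilon T^2=\frac\pi4N\log(N/K)$. Below it the law of the $K$ players can be reproduced exactly, and above it this law cannot even be approximated. The systems that we construct have controls with memory, and we do not claim that they are Nash equilibria.

The proofs start from the Fourier representation of \cite{FFI24}. The main step is the expansion \eqref{eq:expansion}. It shows that for $K=o(N)$ the only detectable feature of the ring at the critical horizon is its centre of mass, a Brownian motion of variance $t/N$. This motion competes with the slow fluctuations of the average observed player, which by \eqref{eq:white} are those of a white noise of intensity about $\Lambda/\pi$.

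Finite approximations of games on sparse networks have been studied by several authors. Lacker and Soret \cite{LS} treat linear-quadratic games on transitive graphs, and Cirant and Redaelli \cite{CR24} treat shift-invariant closed-loop games. More recently, Neuman and Tuschmann \cite{NT} proved local approximation under a contraction condition, and Cirant and Redaelli \cite{CR26} obtained Wasserstein bounds on arbitrary horizons under a smallness condition on the interaction. These approximation results are upper bounds in weaker distances. To our knowledge, no threshold for the path laws of \eqref{eq:dyn} was known. Entropy bounds for a subset of particles, with Gaussian examples showing sharpness, are familiar in propagation of chaos \cite{La,LYZ}, where the limit is a product measure. Limitations of relative feedback were studied in terms of stationary variances by Bamieh, Jovanovi\'c, Mitra and Patterson \cite{BJMP}. The effect of the centre of mass on the variance of a tagged particle is well known in physics; see, for example, \cite{GMGB}. The classical Gaussian facts (G1)--(G4) that we use are stated in the Appendix.

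\section{Fourier transforms and covariance operators}

The change $X_t\mapsto\varepsilon^{1/4}X_{t/\sqrt\varepsilon}$ turns $(\varepsilon,c,T)$ into $(1,c/\sqrt\varepsilon,\sqrt\varepsilon\,T)$. We therefore assume $\varepsilon=1$, and also $T\ge1$. Constants implied by $\lesssim$ and $\asymp$ depend only on $c$. For $\theta\in[-\pi,\pi]$ we set
\[
\mathrm dm:=\frac{\mathrm d\theta}{2\pi},\qquad r:=|1-e^{i\theta}|\in\big[|\theta|/2,|\theta|\big],\qquad \rho:=(r+T^{-2})^{1/2}.
\]

The generating function $f_t(z)=\sum_k\varphi^k_tz^k$ solves $\dot f=f^2-(1-z)$ with $f_T=c(1-z)$. As observed in \cite{FFI24}, $\sum_k\phi^k_tz^k$ solves the same equation when $z^N=1$, so it equals $f_t(z)$ there. With $w=\sqrt{1-z}$ and $q=(1-cw)/(1+cw)$ we have
\begin{equation}\label{eq:fG}
f_t=w\,\frac{1-qe^{-2w(T-t)}}{1+qe^{-2w(T-t)}},\qquad
G_{s,t}:=\exp\Big(-\int_s^tf_{t'}\dd t'\Big)=e^{-w(t-s)}\,\frac{1+qe^{-2w(T-t)}}{1+qe^{-2w(T-s)}} .
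\end{equation}
Unless another argument is shown, these functions are evaluated at $z=e^{i\theta}$, so that $|w|^2=r$.

\begin{prop}\label{prop:symbol}
The functions $f_t$, $0\le t\le T$, are analytic in a common neighbourhood of the closed unit disc. For $0\le s\le t\le T$ and $1\le k\le3$,
\begin{equation}\label{eq:symbol}
|f_t|\lesssim|w|,\qquad |f_t-w|\lesssim|w|e^{-|w|(T-t)},\qquad |G_{s,t}|\lesssim e^{-\rho(t-s)/2},\qquad |\partial_\theta^kf_t|\lesssim\rho^{1-2k}.
\end{equation}
\end{prop}

\begin{proof}
Write $a=1-z$ and $\tau=T-t$. In the sector $0<|a|\le3$, $|\arg a|\le2\pi/3$, we have $\operatorname{Re}w\ge|w|/2$, $|q|\le1$ and $|1+q|\ge2/(1+2c)$. Hence
\[
|1+qe^{-2w\tau}|\ge\max\Big(\frac2{1+2c}-2|w|\tau,\;1-e^{-|w|\tau}\Big)\gtrsim1 .
\]
So $f_t$ is analytic and $|f_t|\lesssim|w|$ in this sector. The first three bounds follow from \eqref{eq:fG} and $\rho\le|w|+1/T$.

We also have $f_t=\partial_\tau u/u$, where $u=\cosh(w\tau)+cw\sinh(w\tau)$ is entire in $a$. For a small $\delta=\delta(c)>0$, we have $|u-1|\le1/2$ and $|f_t|\lesssim1/T$ in the disc $|a|\le\delta T^{-2}$. This proves analyticity. Finally, $1-e^{i\theta}$ is the centre of a disc of radius $\asymp\rho^2$ in which $f_t$ is analytic and $|f_t|\lesssim\rho$: take the radius $\delta T^{-2}/2$ if $r\le\delta T^{-2}/2$, and $r/2$ otherwise. Cauchy's estimates and the chain rule give the last bound.
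\end{proof}

Write $G_{s,t}(z)=\sum_{k\ge0}p_{s,t}(k)z^k$. The solution of \eqref{eq:dyn} is $X^j_t=\sum_k\int_0^tp_{s,t}(k)\dd W^{j+k}_s$, and $Y^j_t$ is given by the same formula with $j+k$ reduced modulo $N$. On $\cH=L^2([0,T];\mathbb C)$ define
\[
(R_\theta g)(t):=\int_0^tG_{s,t}\,g(s)\dd s,\qquad \Gamma(\theta):=R_\theta R_\theta^*,\qquad \widehat\Gamma(k):=\int\Gamma(\theta)e^{ik\theta}\dd m .
\]
Let $\Sigma$ and $\Sigma_N$ be the covariance operators of $Q$ and $P_N$ on $\cH\otimes\mathbb C^K$. By It\^o's isometry and Parseval's identity, their $(j,l)$ blocks are $\widehat\Gamma(j-l)$ and $\sum_{p\in\mathbb Z}\widehat\Gamma(j-l+pN)$. With $v_\theta=(e^{ij\theta})_{0\le j<K}$ and $\Theta_N=\{\theta\in(-\pi,\pi]:e^{iN\theta}=1\}$, this reads
\begin{equation}\label{eq:cov}
\Sigma=\int\Gamma(\theta)\otimes v_\theta v_\theta^*\dd m,\qquad
\Sigma_N=\frac1N\sum_{\theta\in\Theta_N}\Gamma(\theta)\otimes v_\theta v_\theta^* .
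\end{equation}

\begin{remark}\label{rem:onetime}
The kernel of $\Gamma(\theta)$ at $(t,t)$ is $\gamma(\theta)=\int_0^t|G_{s,t}|^2\dd s$. We have $\gamma(0)=t$, and \eqref{eq:symbol} gives $\gamma\lesssim r^{-1/2}$ and $|\gamma'|\lesssim r^{-3/2}$. Comparing the sum and the integral in \eqref{eq:cov}, we get $\mathbb EY^j_tY^l_t=\mathbb EX^j_tX^l_t+t/N+O(N^{-1/2})$ for fixed $j,l$, uniformly in $t$ and $T$.
\end{remark}

We use the orthonormal basis $e_n(t)=\sqrt{2/T}\sin(\omega_nt)$ of $\cH$, where $\omega_n=\pi(n-\frac12)/T$, and the operator $L$ given by $Le_n=\omega_n^2e_n$. Then $L^{-1}=\Gamma(0)$ is the covariance of Brownian motion. The domain of $L^{1/2}$ is $\cH^1=\{h:\dot h\in\cH,\ h(0)=0\}$. We put $D=D_\theta:=(L+r)^{1/2}$, so that
\[
\|Dh\|^2=\|\dot h\|^2+r\|h\|^2\ge\rho^2\|h\|^2;\qquad h\in\cH^1 .
\]
By $DFD$ we mean the bounded operator $B$ with $F=D^{-1}BD^{-1}$, and similarly for other such products. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$, and $f$ also denotes multiplication by $f_t$ on $\cH$.

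\begin{prop}\label{prop:Gamma}
We have $\Gamma(\theta)\asymp D^{-2}$ as quadratic forms, and
\begin{equation}\label{eq:Gamma}
\|D\Gamma D-I\|_\HS\lesssim(T\rho)^{1/2},\qquad \|D(\partial_\theta^k\Gamma)D\|_\HS\lesssim(T\rho)^{1/2}\rho^{-2k};\quad 1\le k\le3 .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:symbol}, $R=R_\theta$ satisfies $\|R\|\lesssim1/\rho$ and $\|R\|_\HS\lesssim(T/\rho)^{1/2}$. It maps $\cH$ onto $\cH^1$, and $h=Rg$ means $\dot h+fh=g$. It follows that $\|Dh\|\asymp\|g\|$. So $B=DR$ and its inverse are uniformly bounded, and $D\Gamma D=BB^*\asymp I$.

The operator $BB^*$ is unitarily equivalent to $B^*B=(I-fR)^*(I-fR)+rR^*R$, which gives the first bound in \eqref{eq:Gamma}. Next, $\partial_\theta R=-R(\partial_\theta f)R$. Hence $D\partial^k_\theta R$ is a linear combination of products $B(\partial_\theta^{k_1}f)R\cdots(\partial_\theta^{k_p}f)R$ with $k_1,\dots,k_p\ge1$ and $k_1+\dots+k_p=k$. Each product has operator norm $\lesssim\rho^{-2k}$ and Hilbert--Schmidt norm $\lesssim(T\rho)^{1/2}\rho^{-2k}$. The Leibniz rule gives the second bound.
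\end{proof}

In particular, $\Sigma$ and $\Sigma_N$ are both comparable to $L^{-1}\otimes I$, with constants depending on $T$. By (G1), the distance from $P_N$ to $Q$ is governed by $\|\Sigma_N-\Sigma\|_*$, where
\[
\|A\|_*:=\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_\HS .
\]
To estimate this norm we need bounds on $\Sigma^{-1/2}$. Let $\one=v_0$ and $\nu=\one/K$. For $y\ge0$ let
\[
v^+_{\theta,y}:=(e^{ij\theta-yj})_{0\le j<K},\qquad v^-_{\theta,y}:=(e^{ij\theta-y(K-1-j)})_{0\le j<K}.
\]

\begin{prop}\label{prop:dual}
There is an absolute constant $\Lambda_0\ge1$ such that, for $h\in\cH^1$,
\begin{align}
\|\Sigma^{-1/2}(h\otimes v^\pm_{\theta,y})\|^2&\lesssim(T^2+1/y)\,\|D_\theta h\|^2&&\text{if }y>0,\label{eq:dualA}\\
\|\Sigma^{-1/2}(h\otimes v^\pm_{\theta,y})\|^2&\lesssim\Lambda^{-1}\big(N\|D_\theta h\|^2+(1+Ny)\|h\|^2\big)&&\text{if }y\ge0,\ \Lambda\ge\Lambda_0.\label{eq:dualB}
\end{align}
\end{prop}

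\begin{proof}
For $\psi\in\ell^2(\mathbb Z)$ let $\widehat\psi(\theta)=\sum_j\psi_je^{-ij\theta}$, and let $[\psi_j]\in\mathbb C^K$ be the restriction of $\psi$ to $0\le j<K$. The Fourier series $r=\frac8\pi\sum_{k\ge1}\frac{1-\cos k\theta}{4k^2-1}$ gives
\begin{equation}\label{eq:energy}
\cE(\psi):=\int r|\widehat\psi|^2\dd m=\frac4\pi\sum_{k\ge1}\sum_{j\in\mathbb Z}\frac{|\psi_{j+k}-\psi_j|^2}{4k^2-1}.
\end{equation}
For $g=(g_j)\in\cH\otimes\mathbb C^K$, extended by zero, we have
\[
\langle g,\Sigma g\rangle=\int\|R_\theta^*\widehat g\|^2\dd m,\qquad
\langle g,h\otimes[\psi_j]\rangle=\int\big\langle R_\theta^*\widehat g,(\dot h+fh)\widehat\psi\,\big\rangle\dd m .
\]
By the Cauchy--Schwarz inequality, $h\otimes[\psi_j]$ lies in the range of $\Sigma^{1/2}$ and
\begin{equation}\label{eq:CS}
\|\Sigma^{-1/2}(h\otimes[\psi_j])\|^2\le\int\|\dot h+fh\|^2|\widehat\psi|^2\dd m .
\end{equation}
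Since $|f|^2\lesssim r$ and $r$ is a subadditive function of $\theta$, we deduce
\begin{equation}\label{eq:ext}
\|\Sigma^{-1/2}(h\otimes[e^{ij\theta}\psi_j])\|^2\lesssim\|D_\theta h\|^2\|\psi\|^2+\|h\|^2\cE(\psi).
\end{equation}

Let $b_j=e^{-y|j|}$ for $v^+$, and $b_j=e^{-y|j-K+1|}$ for $v^-$. Then
\[
\|b\|^2\le1+\frac1y,\qquad |b_{j+k}-b_j|\le\min(1,yk)\max(b_j,b_{j+k}),\qquad \sum_{k\ge1}\frac{\min(1,yk)^2}{k^2}\lesssim\min(1,y).
\]
Thus $\cE(b)\lesssim1$. Taking $\psi=b$ in \eqref{eq:ext} and using $\|h\|\le T\|D_\theta h\|$ proves \eqref{eq:dualA}.

For \eqref{eq:dualB} we use a truncated potential, as is usual in estimates of logarithmic capacity. For $0\le j<K$ we have $|\widehat\nu e^{ij\theta}-1|\le K|\theta|$ and $|\widehat\nu|\le\pi/(K|\theta|)$. Splitting the integral at $|\theta|=1/K$, and then averaging over $j$, gives for every $M\ge K$
\begin{equation}\label{eq:log}
\int\frac{\widehat\nu e^{ij\theta}}{r+1/M}\dd m=\frac1\pi\log\frac MK+O(1),\qquad
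\int\frac{|\widehat\nu|^2}{r+1/M}\dd m=\frac1\pi\log\frac MK+O(1).
\end{equation}
Let $\psi$ be the real sequence with $\widehat\psi=\widehat\nu/(r+1/N)$. Then $\psi_*:=\min_{0\le j<K}\psi_j=\Lambda/\pi+O(1)$, $\cE(\psi)\le\Lambda/\pi+O(1)$ and $\|\psi\|^2\lesssim N$. Take $\Lambda_0$ large and set $\chi=\min(1,\psi_+/\psi_*)$. Truncation does not increase \eqref{eq:energy}, so
\begin{equation}\label{eq:chi}
[\chi_j]=\one,\qquad \cE(\chi)\le\frac\pi\Lambda+O(\Lambda^{-2}),\qquad \|\chi\|^2\lesssim\frac N{\Lambda^2}.
\end{equation}
From $|\chi_{j+k}b_{j+k}-\chi_jb_j|\le|\chi_{j+k}-\chi_j|+\chi_j\min(1,yk)$ we get $\cE(\chi b)\lesssim\cE(\chi)+y\|\chi\|^2$. Applying \eqref{eq:ext} to the sequence $\chi b$ proves \eqref{eq:dualB}.
\end{proof}

The centre of mass $\overline W=N^{-1}\sum_{0\le j<N}W^j$ enters through the covariance $\Pi=(NL)^{-1}\otimes\one\one^*$ of $\overline W\one$. We write it as
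\[
\Pi=\Sigma^{1/2}VV^*\Sigma^{1/2},\qquad\text{where}\quad Vg:=N^{-1/2}\,\Sigma^{-1/2}(L^{-1/2}g\otimes\one),\quad g\in\cH .
\]
For $\Lambda\ge\Lambda_0$, the case $\theta=y=0$ of \eqref{eq:dualB} gives
\begin{equation}\label{eq:V}
V^*V\lesssim\Lambda^{-1}\big(I+(NL)^{-1}\big),\qquad
S:=(I+NL)^{-1/2}V^*V(I+NL)^{-1/2}\lesssim(\Lambda NL)^{-1}.
\end{equation}
The operators $S$ and $V(I+NL)^{-1}V^*$ have the same nonzero eigenvalues.

\begin{prop}\label{prop:alias}
Let $N'=N-K$ and $E_N=\Sigma^{-1/2}(\Sigma_N-\Sigma)\Sigma^{-1/2}$. Then
\begin{equation}\label{eq:gap}
\|E_N\|_\HS\lesssim(T^2/N')^2+(T^2/N')^3 .
\end{equation}
If $\Lambda\ge\Lambda_0$, then also
\begin{equation}\label{eq:expansion}
\|E_N-V(I+NL)^{-1}V^*\|_\HS\lesssim\Lambda^{-1}(1+T^2/N)^{1/4}.
\end{equation}
\end{prop}

\begin{proof}
For a periodic $C^3$ function $F$ with values in the bounded operators on $\cH$, put
\[
\cA[F]:=\frac1N\sum_{\theta\in\Theta_N}F\otimes v_\theta v_\theta^*-\int F\otimes v_\theta v_\theta^*\dd m ,
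\]
so that $\Sigma_N-\Sigma=\cA[\Gamma]$. The $(j,l)$ block of $\cA[F]$ is $\sum_{p\ne0}\int Fe^{i(j-l+pN)\theta}\dd m$. For $p\ge1$, integrate by parts three times and use $n^{-3}=\frac12\int_0^\infty y^2e^{-ny}\dd y$ with
\[
n=j-l+pN=j+(K-1-l)+(pN-K+1).
\]
The contribution of $p$ to $\cA[F]$ becomes
\[
\frac{i^3}2\int\!\!\int_0^\infty y^2e^{-y(pN-K+1)}e^{ipN\theta}\,F'''(\theta)\otimes v^+_{\theta,y}(v^-_{\theta,y})^*\dd y\dd m .
\]
The contribution of $-p$ has the same form with $v^+$ and $v^-$ exchanged.

We estimate these terms by the following rule, in which $D$ may be any operator $(L+b)^{1/2}$ with $b\ge0$. If $\|\Sigma^{-1/2}(h\otimes v_k)\|^2\le\beta\|Dh\|^2$ for $k=1,2$ and all $h\in\cH^1$, then
\begin{equation}\label{eq:rule}
\|A\otimes v_1v_2^*\|_*\le\beta\,\|DAD\|_\HS .
\end{equation}
Indeed, the left side is $\|U_1(DAD)U_2^*\|_\HS$ with $U_kg=\Sigma^{-1/2}(D^{-1}g\otimes v_k)$. Since $pN-K+1\ge pN'$, the bound \eqref{eq:dualA} yields
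\[
\|\cA[F]\|_*\lesssim\Big(\frac{T^2}{N'^3}+\frac1{N'^2}\Big)\int\|DF'''D\|_\HS\dd m .
\]
For $F=\Gamma$ the integral is $\lesssim T^{1/2}\int\rho^{-11/2}\dd m\lesssim T^4$ by \eqref{eq:Gamma}. This proves \eqref{eq:gap}.

Now let $\Lambda\ge\Lambda_0$, so that $N'\ge N/2$. Where $\rho^2\ge1/(2N)$, the bound \eqref{eq:dualB} allows $\beta\asymp N(1+Ny)/\Lambda$ in \eqref{eq:rule}. Hence, if $F'''$ vanishes wherever $\rho^2<1/(2N)$,
\begin{equation}\label{eq:aliasB}
\|\cA[F]\|_*\lesssim\frac1{\Lambda N^2}\int\|DF'''D\|_\HS\dd m .
\end{equation}
If $T^2\le N$, this applies to $F=\Gamma$ and gives $\|E_N\|_\HS\lesssim1/\Lambda$. Also $\|S\|_\HS\lesssim T^2/(N\Lambda)\le1/\Lambda$ by \eqref{eq:V}, so \eqref{eq:expansion} holds.

Suppose $T^2>N$. Fix a smooth $\eta_0:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set
\[
\eta(\theta)=\eta_0(N\theta),\qquad \Gamma_*=(L+1/N)^{-1},\qquad F=\Gamma-\eta\,(\Gamma-\Gamma_*).
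\]
We shall use
\begin{equation}\label{eq:split}
\Gamma-\Gamma_*=(\Gamma-D^{-2})+(1/N-r)D^{-2}\Gamma_*,\qquad \|(L+b)^{-1}\|_\HS\lesssim T^{1/2}b^{-3/4}\quad(b>0),
\end{equation}
where the inequality follows by comparing $\sum_n(\omega_n^2+b)^{-2}$ with an integral.

The function $F$ is constant on $|\theta|\le1/N$, and elsewhere $\rho^2\asymp|\theta|$. On $1/N\le|\theta|\le2/N$, \eqref{eq:Gamma} and \eqref{eq:split} give $\|D(\Gamma-\Gamma_*)D\|_\HS\lesssim T^{1/2}N^{-1/4}$. By the Leibniz rule and \eqref{eq:Gamma}, $\|DF'''D\|_\HS\lesssim T^{1/2}|\theta|^{-11/4}$ for $|\theta|\ge1/N$. So \eqref{eq:aliasB} gives $\|\cA[F]\|_*\lesssim T^{1/2}N^{-1/4}/\Lambda$.

The only point of $\Theta_N$ in the support of $\eta$ is $0$. Therefore
\[
\cA[\Gamma-F]=\frac1N(L^{-1}-\Gamma_*)\otimes\one\one^*-\int\eta\,(\Gamma-\Gamma_*)\otimes v_\theta v_\theta^*\dd m .
\]
The first term equals $\Sigma^{1/2}V(I+NL)^{-1}V^*\Sigma^{1/2}$. In the second term $|\theta|\le2/N$ and $\rho^2\le3/N$, so \eqref{eq:dualB} gives both
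\[
\|\Sigma^{-1/2}(h\otimes v_\theta)\|^2\lesssim\frac{\|D_\theta h\|^2}{\Lambda\rho^2}\qquad\text{and}\qquad
\|\Sigma^{-1/2}(h\otimes v_\theta)\|^2\lesssim\frac N\Lambda\|\Gamma_*^{-1/2}h\|^2 .
\]
Apply \eqref{eq:rule} with the first bound to the first summand in \eqref{eq:split}, and with the second bound to the second summand. We obtain
\[
\|(\Gamma-\Gamma_*)\otimes v_\theta v_\theta^*\|_*\lesssim\frac{(T\rho)^{1/2}}{\Lambda\rho^2}+\frac{\|D^{-2}\|_\HS}\Lambda\lesssim\frac{T^{1/2}r^{-3/4}}\Lambda .
\]
The integral over $|\theta|\le2/N$ is again $\lesssim T^{1/2}N^{-1/4}/\Lambda$, which proves \eqref{eq:expansion}.
\end{proof}

The last auxiliary result identifies the constants.

\begin{prop}\label{prop:low}
If $T^2\ge K$, then
\begin{equation}\label{eq:white}
\langle e_n\otimes\nu,\Sigma(e_{n'}\otimes\nu)\rangle=\frac{\delta_{nn'}}\pi\log\frac{T^2}K+O(1),
\end{equation}
with a constant depending only on $c,n,n'$. If $K/N\to0$ and $\kappa_N\to\kappa<\infty$, then the matrix of $V^*V$ in the basis $(e_n)$ converges to $\operatorname{diag}(\lambda_n)$ in operator norm.
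\end{prop}

\begin{proof}
Let $h$ be a linear combination of $e_1,\dots,e_{n_0}$ with fixed coefficients and $\|h\|=1$. The $O$-constants below may depend on $n_0$. We have $\|\dot h\|=O(1/T)$ and $\sup|h|=O(T^{-1/2})$. By \eqref{eq:symbol},
\begin{equation}\label{eq:fw}
\|(f-w)h\|=O\big((|w|/T)^{1/2}\big).
\end{equation}
Since $\partial_tG_{s,t}=-f_tG_{s,t}$, integration by parts gives
\[
\overline w\,R_\theta^*h-h=-\overline{G_{\cdot,T}}\,h(T)+R_\theta^*\big(\dot h+\overline{(w-f)}\,h\big).
\]
When $T|w|\ge1$, the right side has norm $O((T|w|)^{-1/2})$. When $T|w|<1$, we use $\|R_\theta\|\lesssim1/\rho$. In both cases
\[
\langle R_\theta^*e_n,R_\theta^*e_{n'}\rangle=\delta_{nn'}\rho^{-2}+O(T^{-1/2}\rho^{-5/2}).
\]
Multiply by $|\widehat\nu|^2\le1$ and integrate. The error contributes $O(1)$, and \eqref{eq:log} with $M=T^2$ gives \eqref{eq:white}.

For $\kappa=0$ the second assertion follows from \eqref{eq:V}. Let $\kappa>0$. Then $T^2$ has the order of $N\Lambda$, and $\log(T^2/K)\sim\Lambda$. Since $\langle h\otimes\nu,h\otimes\one\rangle=1$, the Cauchy--Schwarz inequality and \eqref{eq:white} give
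\[
\|\Sigma^{-1/2}(h\otimes\one)\|^2\ge\langle h\otimes\nu,\Sigma(h\otimes\nu)\rangle^{-1}=(\pi+o(1))/\Lambda .
\]
Conversely, \eqref{eq:fw} implies $\|\dot h+fh\|\le(1+\delta)|w|+O_\delta(1/T)$ for each $\delta>0$. By \eqref{eq:CS} and \eqref{eq:chi},
\[
\|\Sigma^{-1/2}(h\otimes\one)\|\le(1+\delta)\cE(\chi)^{1/2}+O_\delta(\|\chi\|/T)\le(1+\delta+o(1))(\pi/\Lambda)^{1/2}.
\]
Hence $\Lambda\|\Sigma^{-1/2}(h\otimes\one)\|^2\to\pi$. By polarization,
\[
\langle Ve_n,Ve_{n'}\rangle=\frac{\pi\delta_{nn'}+o(1)}{N\Lambda\,\omega_n\omega_{n'}}\to\lambda_n\delta_{nn'} .
\]
By \eqref{eq:V}, $\|V\|$ is bounded, and the restriction of $V$ to the closed span of $\{e_n:n>n_0\}$ has squared norm $\lesssim\Lambda^{-1}+\kappa_N^2n_0^{-2}$. So the convergence holds in operator norm.
\end{proof}

\subsection{Proof of Proposition \ref{prop:profile}}

Since $S\ge0$, \eqref{eq:V} gives $|\langle e_n,Se_{n'}\rangle|\lesssim\kappa_N^2/(nn')$. If $\kappa>0$, then $N\omega_n^2\to0$ for each $n$, so these entries converge to $\lambda_n\delta_{nn'}$ by Proposition \ref{prop:low}. If $\kappa=0$, they converge to $0$. By dominated convergence, the matrix of $S$ converges to $\operatorname{diag}(\lambda_n)$ in Hilbert--Schmidt norm.

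The right side of \eqref{eq:expansion} is $O(\Lambda^{-3/4})$, because $T^2/N=O(\Lambda)$. Applying (G2) twice, we see that the eigenvalues of $E_N$ tend to $(\lambda_n)$ in $\ell^2$, up to reordering and insertion of zeros. By (G1), $\TV(P_N,Q)\to\mathsf d(\lambda)$ and $H(P_N|Q)\to\mathsf h(\lambda)$. Finally, $\sum_n\lambda_n=\kappa^2/2$ and $\prod_n(1+\lambda_n)=\cosh\kappa$.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:threshold}}\label{sec:threshold}

Passing to subsequences, we may assume that $\kappa_N\to\kappa\in[0,\infty]$, and that $K/N$ either tends to $0$ or is bounded away from $0$. We must show that $\TV(P_N,Q)$ tends to $0$ if $\kappa=0$, has a positive lower limit if $\kappa>0$, and tends to $1$ if $\kappa=\infty$.

\medskip\noindent\emph{The case $K/N\to0$.}
Proposition \ref{prop:profile} covers finite $\kappa$. For the remaining case, and for later use, let $\kappa\in(0,\infty]$ and consider any $P\in\cR_N$. The process $\overline W$ is independent of the differences of the noises. Hence in \eqref{eq:Z}
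\begin{equation}\label{eq:indep}
Z=\widetilde Z+\overline W\one,\qquad\text{with $\widetilde Z$ independent of $\overline W$.}
\end{equation}
Define the linear statistics
\[
\zeta_n(x):=\Big(\frac\pi{\log(T^2/K)}\Big)^{1/2}\langle e_n\otimes\nu,x\rangle .
\]
Under $Q$, any fixed number of them form a centred Gaussian vector whose covariance tends to the identity, by \eqref{eq:white}. The variables $\zeta_n(\overline W\one)$ are independent centred Gaussians with variances
\begin{equation}\label{eq:lambdaN}
\lambda_{n,N}=\frac\pi{N\omega_n^2\,(\Lambda+\log(T^2/N))}\to\lambda_n\in(0,\infty].
\end{equation}
Let $\kappa=\infty$. The event $\{|\zeta_1|\le\lambda_{1,N}^{1/4}\}$ has $Q$-probability tending to $1$. Conditioning on $\widetilde Z$ shows that its $P$-probability is at most $\lambda_{1,N}^{-1/4}$. Thus $\inf_{P\in\cR_N}\TV(P,Q)\to1$, and in particular $\TV(P_N,Q)\to1$.

\medskip\noindent\emph{The case $\liminf K/N>0$.}
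Here $N\Lambda$ has the order of $N'$, since $N'\le N\Lambda\le NN'/K$. If $\kappa=0$, we conclude by \eqref{eq:gap} and (G1). Let $\kappa>0$, and put
\[
\ell:=\big\lfloor\min\big(K,\;T^2/9,\;T\sqrt{N'}\big)\big\rfloor .
\]
Then $\ell\to\infty$ and $N'=O(\ell)$, and $T^2/\ell\to\infty$ if $\kappa=\infty$. By (G1) it suffices to find $\delta_0>0$ such that eventually
\begin{equation}\label{eq:lower}
\|E_N\|_\HS\ge\delta_0\,\frac{(T^2/\ell)^{1/4}}{\log(T^2/\ell)} .
\end{equation}
We obtain this from the correlation, across the unobserved part of the ring, between the first $\ell$ and the last $\ell$ observed players.

For $k\ge1$, the functions $a_k(\tau)=-\varphi^k_{T-\tau}$ satisfy
\[
a_k'=-2\varphi^0_{T-\tau}\,a_k+\sum_{j=1}^{k-1}a_ja_{k-j}+\delta_{k1},\qquad a_k(0)\ge0,
\]
by \eqref{eq:ricinf}. They are nonnegative by induction. So $p_{s,t}(k)\ge0$, and since $G_{s,t}(1)=1$, $p_{s,t}$ is the law of a random variable $\xi_{s,t}$. It is an increment of the finite-horizon version of the Catalan Markov chain of \cite{FFI21}. We claim that there is $\delta>0$ such that eventually
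\begin{equation}\label{eq:support}
\mathbb P\big(|\xi_{s,t}/\ell-x|<\tfrac14\big)\ge\delta\qquad\text{whenever}\quad 0\le x\le1+N'/\ell,\quad \sqrt\ell\le t-s\le3\sqrt\ell .
\end{equation}

If not, the probability tends to $0$ along a sequence on which $x\to x_0<\infty$, $(t-s)/\sqrt\ell\to\sigma\in[1,3]$ and $(T-t)/\sqrt\ell\to\tau\in[0,\infty]$. By \eqref{eq:fG}, the Laplace transform $G_{s,t}(e^{-y/\ell})$ of $\xi_{s,t}/\ell$ converges. If $\tau=\infty$, the limit is $e^{-\sigma\sqrt y}$, the transform of a stable law with positive density on $(0,\infty)$. If $\tau<\infty$, the limit is
\[
\frac{\cosh(\tau\sqrt y)}{\cosh((\tau+\sigma)\sqrt y)}=\prod_{n\ge1}\frac{\pi^2(n-\frac12)^2+\tau^2y}{\pi^2(n-\frac12)^2+(\tau+\sigma)^2y}.
\]
This is the transform of a convergent sum of independent variables, each of which is zero with probability $\tau^2/(\tau+\sigma)^2<1$ and exponential otherwise. In both cases the limit law has support $[0,\infty)$, so it charges $(x_0-\frac18,x_0+\frac18)$. This contradiction proves \eqref{eq:support}.

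With $\xi'$ an independent copy of $\xi$, the kernel of $\widehat\Gamma(k)$ is
\[
\widehat\Gamma(k)(t,t')=\int_0^{t\wedge t'}\mathbb P(k+\xi_{s,t}=\xi'_{s,t'})\dd s\ge0 .
\]
So the kernel of the $(j,l)$ block of $\Sigma_N-\Sigma$ is at least that of $\widehat\Gamma(j-l-N)$. Let $\nu^+$ and $\nu^-$ be the uniform probability vectors on $\{K-\ell,\dots,K-1\}$ and $\{0,\dots,\ell-1\}$. Averaging $\mathbb P(j-l-N+\xi_{s,t}=\xi'_{s,t'})$ with weights $\nu^+_j\nu^-_l$ gives
\[
\mathbb P\big(U'-U=\xi_{s,t}-\xi'_{s,t'}-N'-\ell\big),
\]
where $U,U'$ are independent and uniform on $\{0,\dots,\ell-1\}$. We have $\mathbb P(U'-U=k)\ge1/(2\ell)$ for $|k|\le\ell/2$. By \eqref{eq:support} with $x=1+N'/\ell$ and with $x=0$, the average is at least $\delta^2/(2\ell)$ whenever $t-s$ and $t'-s$ lie in $[\sqrt\ell,3\sqrt\ell]$.

For integers $2\le b\le T/\sqrt\ell-1$, let $g_b$ be $\ell^{-1/4}$ times the indicator of $[b\sqrt\ell,(b+1)\sqrt\ell]$. These functions are orthonormal, and there are at least $T/(4\sqrt\ell)$ of them. Keeping only $s\in[(b-2)\sqrt\ell,(b-1)\sqrt\ell]$, we find
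\[
\big\langle g_b\otimes\nu^+,(\Sigma_N-\Sigma)(g_b\otimes\nu^-)\big\rangle\ge\delta^2/2 .
\]
With $A_\pm g=\Sigma^{1/2}(g\otimes\nu^\pm)$, this gives $\|A_+^*E_NA_-\|_\HS\ge\frac14\delta^2(T^2/\ell)^{1/4}$. On the other hand,
\[
\|A_\pm\|^2\lesssim\int|\widehat{\nu^\pm}|^2\rho^{-2}\dd m\lesssim\log(T^2/\ell),
\]
by \eqref{eq:log} with $\ell$ in place of $K$. This proves \eqref{eq:lower}.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:all}}

The case $\kappa=\infty$ was proved in Section \ref{sec:threshold}. Let $\kappa<\infty$. Since $\lambda_1=4\kappa^2/\pi^2$, the stated limits are positive exactly when $\kappa>\pi/2$.

\medskip\noindent\emph{Lower bounds.}
We may assume $\kappa>\pi/2$. Let
\[
\Phi:=\frac12\sum_{n:\,\lambda_n>1}\big((1-\lambda_n^{-1})\zeta_n^2-\log\lambda_n\big).
\]
As a function of these finitely many $\zeta_n$, it is the logarithm of the density of $\bigotimes\mathcal N(0,\lambda_n)$ with respect to the standard Gaussian law. By \eqref{eq:white}, $\mathbb E_Qe^\Phi\to1$. For every $P\in\cR_N$, \eqref{eq:indep} gives $\mathbb E_P\zeta_n^2\ge\lambda_{n,N}$. The variational inequality for entropy and \eqref{eq:lambdaN} then yield, uniformly in $P$,
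\[
H(P|Q)\ge\mathbb E_P\Phi-\log\mathbb E_Qe^\Phi\ge\frac12\sum_{n:\,\lambda_n>1}(\lambda_n-1-\log\lambda_n)-o(1).
\]
The event $\{\Phi\le0\}$ is a centred ellipsoid in the variables $\zeta_n$. Conditioning on $\widetilde Z$ and applying (G3), we get $P(\Phi\le0)\le\mathbb P(\Phi(\overline W\one)\le0)$. Hence
\[
\inf_{P\in\cR_N}\TV(P,Q)\ge Q(\Phi\le0)-\mathbb P\big(\Phi(\overline W\one)\le0\big)\to\mathsf d\big((\lambda-1)_+\big).
\]

\medskip\noindent\emph{Construction.}
All operators in this step are real. Fix $b\in(0,1)$ different from every $\lambda_n$. The operators $VV^*$ and $V^*V$ have the same nonzero spectrum, with multiplicities. By Proposition \ref{prop:low}, $E:=(VV^*-b)_+$ eventually has finite rank, equal to the number of $\lambda_n>b$, and its nonzero eigenvalues converge to the corresponding numbers $\lambda_n-b$. Put $\Sigma'=\Sigma^{1/2}(I+E)\Sigma^{1/2}$. Then
\begin{equation}\label{eq:room}
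\Sigma'-\Pi=\Sigma^{1/2}\big(I-\min(VV^*,b)\big)\Sigma^{1/2}\ge(1-b)\Sigma .
\end{equation}
We show that $\cR_N$ contains a centred Gaussian law with covariance $\Sigma'$. For this, $N$, $K$ and $T$ are fixed, and constants may depend on them.

Let $O=(I-\one\one^*/N)^{1/2}$, a $K\times K$ matrix that is invertible because $K<N$. Define $(Jg)(t)=O\int_0^tg(s)\dd s$ on $L^2([0,T];\mathbb R^K)$. Then $J$ is injective, and $JJ^*=L^{-1}\otimes I-\Pi$ is comparable to $L^{-1}\otimes I$, hence to $\Sigma$. By \eqref{eq:Gamma}, the operators
\[
L^{1/2}(\Gamma-L^{-1})L^{1/2}=L^{1/2}(\Gamma-D^{-2})L^{1/2}-rD^{-2}
\]
are Hilbert--Schmidt, uniformly in $\theta$. Since $E$ has finite rank, \eqref{eq:cov} shows that $\Sigma'-L^{-1}\otimes I=JAJ^*$ for a self-adjoint Hilbert--Schmidt operator $A$. Thus $\Sigma'-\Pi=J(I+A)J^*$, and \eqref{eq:room} shows that $I+A$ is bounded below by a positive constant. By (G4), $I+A=(I+B)(I+B)^*$ for a square-integrable kernel $B(t,s)$ that vanishes for $s>t$.

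The process $\beta=O^{-1}(W^j-\overline W)_{0\le j<K}$ is a standard Brownian motion in the filtration of the differences. Therefore the control
\[
\alpha_t:=O\int_0^tB(t,s)\dd\beta_s
\]
is admissible in \eqref{eq:Z}. The resulting $Z$ is centred Gaussian. The process $\widetilde Z_t=O\beta_t+\int_0^t\alpha_s\dd s$ has covariance $J(I+B)(I+B)^*J^*=\Sigma'-\Pi$, so $Z$ has covariance $\Sigma'$ by \eqref{eq:indep}.

By (G1), the upper limits of the two infima are at most $\mathsf h((\lambda-b)_+)$ and $\mathsf d((\lambda-b)_+)$. Letting $b\uparrow1$ matches the lower bounds. If $\kappa<\pi/2$, choose $b\in(\lambda_1,1)$. Then eventually $E=0$, and the law of $Z$ is exactly $Q$.
\hfill$\square$

\medskip
Proposition \ref{prop:all} also gives the number of players needed for a prescribed horizon. We state the result for general $\varepsilon$.

\begin{cor}
Let $T\to\infty$ and $1\le K=o(T^2)$. The least $N>K$ for which $Q\in\cR_N$ is
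\[
\Big(\frac4\pi+o(1)\Big)\frac{\varepsilon T^2}{\log(T^2/K)} .
\]
\end{cor}

\begin{proof}
For fixed $\gamma>0$ take $N=\lceil4\gamma\varepsilon T^2/(\pi\log(T^2/K))\rceil$. Then $N/K\to\infty$, $\Lambda\sim\log(T^2/K)$ and $\kappa_N^2\to\pi^2/(4\gamma)$. By Proposition \ref{prop:all}, eventually $Q\in\cR_N$ if $\gamma>1$, and $Q\notin\cR_N$ if $\gamma<1$. The result follows because $\cR_N$ increases with $N$.
\end{proof}

\section{Appendix}

\subsection{Comparison of Gaussian measures}

\noindent{\bf(G1)} (Feldman--H\'ajek and Kakutani; see \cite{Bo}.) Let $Q$ and $P$ be centred Gaussian measures on a separable Hilbert space with covariances $\Sigma$ and $\Sigma^{1/2}(I+E)\Sigma^{1/2}$. Suppose that $\Sigma$ is injective and that $E$ is self-adjoint and Hilbert--Schmidt, with eigenvalues $\mu_n>-1$. Then $\TV(P,Q)=\mathsf d(\mu)$ and $H(P|Q)=\mathsf h(\mu)$. The Hellinger affinity of the pair is
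\[
a(\mu)=\prod_n\Big(1+\frac{\mu_n^2}{4(1+\mu_n)}\Big)^{-1/4},\qquad\text{and}\qquad 1-a(\mu)\le\mathsf d(\mu)\le\sqrt{1-a(\mu)^2}.
\]
Consequently $\mathsf d(\mu)\to0$ if and only if $\|\mu\|_{\ell^2}\to0$, and $\mathsf d(\mu)\to1$ if $\|\mu\|_{\ell^2}\to\infty$. Both $\mathsf d$ and $\mathsf h$ are continuous on $\{\mu\in\ell^2:\mu_n>-1\text{ for all }n\}$. They are unchanged by reordering and by insertion of zeros.

\medskip\noindent{\bf(G2)} (Hoffman--Wielandt inequality; see \cite{Ka}.) The eigenvalues of two self-adjoint Hilbert--Schmidt operators $E,E'$ can be listed, with zeros inserted, as sequences $\mu,\mu'$ such that $\|\mu-\mu'\|_{\ell^2}\le\|E-E'\|_\HS$.

\medskip\noindent{\bf(G3)} (Anderson \cite{An}.) If $\zeta$ is a centred Gaussian vector in $\mathbb R^n$ and $C$ is a symmetric convex set, then $\mathbb P(\zeta+x\in C)\le\mathbb P(\zeta\in C)$ for every $x\in\mathbb R^n$.

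\subsection{Causal factorization}

\noindent{\bf(G4)} (Gohberg and Krein \cite[Chapter IV]{GK}.) Let $A$ be a self-adjoint Hilbert--Schmidt operator on $L^2([0,T];\mathbb R^K)$ with $I+A\ge\delta I$ for some $\delta>0$. Then $I+A=(I+B)(I+B)^*$, where $B$ has a square-integrable real matrix kernel $B(t,s)$ that vanishes for $s>t$.

\medskip
The representation of a Gaussian process equivalent to Brownian motion by an adapted linear drift is due to Hitsuda \cite{Hi}. Its derivation from (G4), which we followed in the proof of Proposition \ref{prop:all}, is that of Kallianpur and Oodaira \cite{KO}.

\end{document}
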